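# A SHORT PROOF OF THE ERROR BOUND FOR UNDISCOUNTED POTENTIAL-BASED REWARD SHAPING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Undiscounted potential-based reward shaping (PBRS$_1$) adds $\Phi(s')-\Phi(s)$ to the reward of a learner that discounts at $\gamma<1$. Its main guarantee applies when $\Phi$ is within $\varepsilon$ of the optimal undiscounted value. The shaped action values then recover the undiscounted ones up to $\varepsilon$, and acting greedily loses at most $2\varepsilon$ per step. We prove this theorem at full strength from a change of variables and one finite sum. The proof uses no Bellman equation for the shaped problem, no contraction estimate and no separate treatment of the exact potential. It therefore applies to every nonincreasing discount sequence. A short supplement improves the loss to $2(1-\gamma)\varepsilon$ per step, with $\varepsilon$ for the first step, and shows that this is sharp.

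## 1 INTRODUCTION

A reinforcement learning agent is often scored by its total reward but trained with a discount $\gamma<1$. The two objectives can disagree. Offered a reward of 1 now or a reward of 2 after a hundred steps, a learner with $\gamma=0.95$ takes the smaller one. Classical potential-based shaping (Ng et al., 1999) preserves the discounted optimum, and hence this mistake. Anonymous (2026), henceforth *the source paper*, instead trains at discount $\gamma$ on

$$\tilde r \;=\; r+\Phi(s')-\Phi(s) \qquad (\text{PBRS}_1).$$

Its main theorem, the perturbation theorem, says that this repairs the objective up to the distance between $\Phi$ and the optimal undiscounted value $V_1^*$. Its fixpoint theorem is the case of distance zero.

Our proof starts by moving $V_1^*$ out of the potential and into the reward. The learner cannot notice, because $\tilde r$ stays the same. But the task now has optimal value zero and needs no planning: every action has mean reward at most zero, and every state offers an action with mean reward zero. What remains of the potential is its error, so $|\Phi|\le\varepsilon$. On an episode of length $T$, the whole effect of that error is given by

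$$\Phi(s_0)+\sum_{t<T}\gamma^t\tilde r_t \;=\; \sum_{t<T}\gamma^t r_t\;+\;\underbrace{\sum_{t<T}(\gamma^t-\gamma^{t+1})\,\Phi(s_{t+1})}_{\text{between }-\varepsilon\text{ and }\varepsilon}. \tag{1}$$

The bound on the action values can be read off this line, and the bound on the policy follows by adding up rewards.

**Contributions.** First, we give a direct proof of the perturbation theorem (Theorem 2), which also yields the fixpoint theorem (Theorem 1). The complete argument is the three short steps of Appendix A.1. Second, we observe that it does not need geometric discounting (Remark 2). Third, we determine the sharp form of the policy bound (Proposition 1). The main proof depends on neither addition.

## 2 Related work

**Shaping with a shortened horizon.** Ng (2003, Appendix 3.B, Thm. 5) bounds the loss from lowering the discount when the potential is nearly optimal for a discounted target. According to its Remark 5, the source paper follows that proof and replaces its value-to-policy step by a sum of advantages. Tessler & Mannor (2020) show that a surrogate reward can recover the undiscounted optimum, and Cheng et al. (2021) decompose the loss exactly for discounted targets. The closest argument to our value bound is Lemma 4 of Efroni et al. (2018). For a discounted target, they show that the map from a potential to the optimal value of the shortened problem is a contraction that fixes the true optimal value. Their operator calculation also rests on averaging weights and nonpositive advantages.

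**Normalising the optimal value.** That shaping with the optimal value makes the new optimal value zero goes back to Ng et al. (1999). Mustafin et al. (2024) call the result the normalisation of an MDP. Knox et al. (2023, Thm. 3.1) observe that when the best reward in every state is zero, myopic actions are optimal at every discount.

**Averaged returns and greedy policies.** Equation (1) is the summation by parts behind $\lambda$-returns (Sutton, 1988; Schulman et al., 2016; Efroni et al., 2018, Prop. 11). It is also the episode sum of the source paper's split into a difference term and a level term. The factor-two comparison for a greedy action is standard (Singh & Yee, 1994), as is writing a policy's loss as a sum of advantages (Kakade & Langford, 2002). Hansson & Wahlberg (2026) combine the two for stochastic shortest paths. They obtain the policy bound for one-step lookahead, which corresponds to $\gamma=0$, and show that its factor 2 is asymptotically sharp.

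None of these ingredients is ours. Our contribution is to normalise first, so that a single telescoping sum both solves the unperturbed problem and converts action values into policy loss.

## 3 Theoretical analysis of PBRS$_1$

**Setup.** We use the source paper's proper episodic setting. The Markov decision process (MDP) has finitely many states and actions and bounded rewards. An episode $s_0,a_0,r_0,\dots,s_T$ stops on reaching a terminal state, and any time limit is encoded in the state. Its length $T$ has finite expectation under every policy. Potentials and values are zero at terminal states. Policies may be randomised and depend on the history. Every episode sum below is bounded by a constant times $T$, so expectations may be taken term by term.

**Notation.** We write $\mathbb E_s^\pi$ for the expectation under $\pi$ from a nonterminal state $s$, and $\mathbb E^\pi_{s,a}$ if the first action is fixed to $a$. With $0^0=1$, let

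$$V_1^\pi(s)=\mathbb E^\pi_s\sum_{t<T}r_t,\qquad Q_1^*(s,a)=\sup_\pi\mathbb E^\pi_{s,a}\sum_{t<T}r_t,\qquad \tilde Q^*_\gamma(s,a)=\sup_\pi\mathbb E^\pi_{s,a}\sum_{t<T}\gamma^t\tilde r_t .$$

Put $V_1^*=\sup_\pi V_1^\pi$ and $\tilde V^*_\gamma(s)=\max_a\tilde Q^*_\gamma(s,a)$. A policy is *greedy* if it only takes actions that maximise $\tilde Q_\gamma^*(s,\cdot)$, with ties broken in any way. The main proof imports one textbook fact, the optimality equation of the unshaped task (Bertsekas & Tsitsiklis, 1991):

$$Q_1^*(s,a)=\mathbb E\big[r+V_1^*(s')\mid s,a\big],\qquad V_1^*(s)=\max_aQ_1^*(s,a). \tag{2}$$

**Overview.** Theorems 1 and 2 are the source paper's results, with the same hypotheses and constants. Proposition 1 sharpens the second. Appendix A contains all proofs.

**Theorem 1** (Fixpoint; Anonymous, 2026, Thm. 2)**.** *If $\Phi=V_1^*$ and $\gamma\in[0,1)$, then $\tilde Q^*_\gamma=Q_1^*-V_1^*$ and $\tilde V^*_\gamma\equiv0$, and every greedy policy maximises the expected total reward.*

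**Theorem 2** (Perturbation; Anonymous, 2026, Thm. 3)**.** *If $\|\Phi-V_1^*\|_\infty\le\varepsilon$ and $\gamma\in[0,1)$, then*

$$\|\tilde Q^*_\gamma+\Phi-Q_1^*\|_\infty\le\varepsilon, \tag{3}$$

*and for every greedy policy $\tilde\pi$ and every start state $s$,*

$$V_1^*(s)-V_1^{\tilde\pi}(s)\le2\varepsilon\,\mathbb E^{\tilde\pi}_s[T]. \tag{4}$$

**Remark 1** (What the proof removes)**.** The shortest proof we can assemble along the established lines has five steps.

1. Invoke the optimality equation of the shaped problem, and rewrite it for $W=\tilde Q^*_\gamma+\Phi$ as $W(s,a)=\mathbb E[r+(1-\gamma)\Phi(s')+\gamma\max_bW(s',b)\mid s,a]$.
2. Subtract (2) and use that the maximum is nonexpansive. This gives $D\le(1-\gamma)\varepsilon+\gamma D$ for $D=\|W-Q_1^*\|_\infty$.
3. Solve for $D$, using $D<\infty$ and $\gamma<1$.
4. Compare a greedy action with an optimal one.
5. Telescope $V_1^*$ along an episode to write the loss as a sum of advantages.

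We keep the comparison in item 4, and perform the telescoping of item 5 at the start, as a change of variables. Items 1–3 then give way to the finite sum (1). The shaped problem enters only through the definition of $\tilde Q^*_\gamma$. We do not need to know that it satisfies a recursion, that its supremum is attained, or that greedy policies are optimal for it.

**Remark 2** (Other discount sequences)**.** Replace $\gamma^t$ in the definition of $\tilde Q_\gamma^*$ by any weights $1=w_0\ge w_1\ge\dots\ge0$. The coefficients in (1) become $w_t-w_{t+1}$, which are still nonnegative with sum at most 1. The same proof therefore gives (3) and (4). This covers fixed-depth lookahead, and also hyperbolic discounting, for which the recursion in item 1 is unavailable. So the proof does not use that recursion implicitly either.

The bound (4) does not reward a longer training horizon. If we do allow the optimality equation of the shaped problem, (3) gives the exact dependence on $\gamma$.

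**Proposition 1** (Sharp loss)**.** *Under the hypotheses of Theorem 2, every greedy policy satisfies, at every nonterminal state $s$,*

$$V_1^*(s)-V_1^{\tilde\pi}(s)\le\varepsilon+2\varepsilon(1-\gamma)\big(\mathbb E^{\tilde\pi}_s[T]-1\big). \tag{5}$$

*For every $\gamma\in[0,1)$, $\varepsilon>0$ and integer $n\ge1$, there are instances in which a greedy policy has $T=n$ and a loss arbitrarily close to this bound.*

In words: the error $2\varepsilon$ is paid once per effective horizon $1/(1-\gamma)$.

**Remark 3** (Antecedents of the sharp bound)**.** The identity behind (5) is an undiscounted version of the decomposition of Cheng et al. (2021, §4.1). The matching example adapts the chain of Hansson & Wahlberg (2026, Thm. 4). Efroni et al. (2020, Prop. 20) prove the analogous rate $2\varepsilon H/h$ for $h$-step lookahead with horizon $H$.

## 4 Discussion

**Why the value bound has no horizon factor.** An error in $\Phi$ is credited on entering a state and charged back on leaving it one step later. Only the drop in discount between those two steps survives, and all the drops together sum to at most 1.

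**Limitations.** The established argument is already short, and our saving is the removal of its dynamic-programming analysis of the shaped problem. We did not have the source paper's appendix or the text of Ng's thesis. Our comparison therefore rests on the source paper's description of both proofs and on the explicit argument in Remark 1. The results concern exact optimal values and a uniform error in $\Phi$, and say nothing about learning speed. We do not revisit the source paper's separation and reconstruction theorems.

## 5 Conclusion

The main guarantee for PBRS$_1$ is unchanged when $V_1^*$ is moved from the potential into the reward. After that move, optimal action values are mean one-step rewards, and the shaping adds only a weighted average of errors to the shifted return. Both bounds follow directly.

## A Proofs

### A.1 Proof of Theorems 1 and 2

**Step 1: we may assume $V_1^*=0$.** Replace $r$ by $r+V_1^*(s')-V_1^*(s)$ and $\Phi$ by $\Phi-V_1^*$. This leaves $\tilde r$ unchanged, and hence also $\tilde Q^*_\gamma$ and its greedy policies. By telescoping, the total reward of every episode from $s$ drops by $V_1^*(s)$. So $V_1^\pi(s)$, $V_1^*(s)$, $Q_1^*(s,a)$ and $\Phi(s)$ all drop by the same amount, which affects neither the hypothesis nor the conclusions of Theorem 2.

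Now $|\Phi|\le\varepsilon$, and (2) reads

$$Q_1^*(s,a)=\mathbb E[r\mid s,a],\qquad\max_a\mathbb E[r\mid s,a]=0 .$$

**Step 2: the value bound.** On any episode, collecting the coefficient of each $\Phi(s_t)$ and using $\Phi(s_T)=0$ gives (1):

$$\Phi(s_0)+\sum_{t<T}\gamma^t\tilde r_t=\sum_{t<T}\gamma^tr_t+\sum_{t<T}(\gamma^t-\gamma^{t+1})\Phi(s_{t+1}).$$

The last sum lies in $[-\varepsilon,\varepsilon]$, since its coefficients are nonnegative and total at most 1. So the left side and the first sum on the right differ by at most $\varepsilon$, and they still do after we apply $\sup_\pi\mathbb E^\pi_{s,a}$ to each. The left side becomes $\Phi(s)+\tilde Q^*_\gamma(s,a)$. The first sum becomes $Q_1^*(s,a)$: this is the mean of $r_0$, and every later reward has conditional mean at most 0, with equality if best actions are taken. This proves (3).

**Step 3: the policy bound.** Let $a$ be greedy at $s$, and choose $a^*$ with $Q_1^*(s,a^*)=0$. Using (3) twice,

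$$\mathbb E[r\mid s,a]=Q_1^*(s,a)\;\ge\;\tilde Q^*_\gamma(s,a)+\Phi(s)-\varepsilon\;\ge\;\tilde Q^*_\gamma(s,a^*)+\Phi(s)-\varepsilon\;\ge\;-2\varepsilon .$$

Each step of $\tilde\pi$ thus has conditional mean reward at least $-2\varepsilon$, so $V_1^{\tilde\pi}(s)\ge-2\varepsilon\,\mathbb E_s^{\tilde\pi}[T]$. This is (4), and Theorem 2 is proved. Theorem 1 is its case $\varepsilon=0$. ∎

### A.2 Proof of Proposition 1

**Upper bound.** By Step 1, assume $V_1^*=0$, and write $\tilde V=\tilde V^*_\gamma$. Maximising over actions in (3) gives $\Phi+\tilde V\ge-\varepsilon$, and hence $\tilde V\ge-2\varepsilon$. The optimality equation of a finite discounted MDP (Puterman, 1994, §6.2) states that

$$\tilde Q^*_\gamma(s,a)=\mathbb E\big[\tilde r+\gamma\tilde V(s')\mid s,a\big]. \tag{6}$$

Under a greedy policy, $\tilde r_t$ therefore has the same conditional mean as $\tilde V(s_t)-\gamma\tilde V(s_{t+1})$. Sum over $t<T$, using $\sum_{t<T}\tilde r_t=\sum_{t<T}r_t-\Phi(s_0)$ and $\tilde V(s_T)=0$:

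$$V_1^{\tilde\pi}(s)=\Phi(s)+\tilde V(s)+(1-\gamma)\,\mathbb E^{\tilde\pi}_s\sum_{t=1}^{T-1}\tilde V(s_t)\;\ge\;-\varepsilon-2\varepsilon(1-\gamma)\big(\mathbb E^{\tilde\pi}_s[T]-1\big).$$

**Sharpness.** Fix $p\in(0,1)$ and put $\delta=\varepsilon(1-\gamma)/(1-\gamma p)$. Take states $x_1,\dots,x_n$ with potential $\varepsilon$ and a state $y$ with potential $-\varepsilon$. At $y$ the reward is 0, and the process stays with probability $p$ and otherwise terminates. Each $x_i$ has two actions:

- *Exit* pays 0 and moves to $y$.
- *Continue* pays $-(1-\gamma)(\varepsilon+\delta)$ and moves to $x_{i+1}$ if $i<n$. At $x_n$ it pays $-\delta$ and terminates.

This MDP is proper and has $V_1^*=0$, so $\|\Phi-V_1^*\|_\infty=\varepsilon$.

We claim that $\tilde Q^*_\gamma+\Phi=-\delta$ for both actions at every $x_i$. For *exit*, (1) gives $-\varepsilon(1-\gamma)\sum_{t\ge0}(\gamma p)^t=-\delta$. For *continue* at $x_n$ the claim is immediate. For *continue* at $x_i$ with $i<n$, backward induction gives $\tilde V(x_{i+1})=-(\varepsilon+\delta)$, and (6) yields

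$$-(1-\gamma)(\varepsilon+\delta)+\varepsilon-\gamma(\varepsilon+\delta)=-\delta .$$

Always continuing is therefore greedy. From $x_1$ it takes $n$ steps and loses $\delta+(1-\gamma)(\varepsilon+\delta)(n-1)$. As $p\to1$ we have $\delta\to\varepsilon$, so this loss tends to the right side of (5). ∎
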